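# The Exact Cumulative Cost of Learning in Misspecified Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle point (SP) problems whose objective depends on a parameter that is learned, during the optimization, from a strongly convex–linear SP problem. Ahmadi and Yazdandoost Hamedani proved an $\mathcal O(\log K/K)$ rate for two primal-dual methods by summing an $\mathcal O(1/k)$ bound on the learning error. That bound is optimal at each $k$, but one instance cannot force it at all $k$. For bilinear learning problems, we characterize exactly which error sequences can be forced on every randomized first-order learner. In particular, the minimax cumulative error is $\varrho\sqrt{\tfrac12\ln K}+o(1)$, where $\varrho$ is the scale of the problem class, and an explicit method attains it without knowing $K$. We then show that the exact worst-case rate of the two primal-dual methods is $\Theta(\sqrt{\log K}/K)$, and that no change of learner improves it. Finally, if a decision is required in every round, the optimal cumulative gap is $\Theta(\sqrt{\log K})$, whereas the averaged iterates of those methods incur $\Theta(\log^{3/2}K)$.

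## 1 Introduction

Saddle point (SP) models often contain a parameter that is itself the solution of a large estimation problem. Rather than wait for an accurate estimate, one can update the estimate and the decision together. Ahmadi and Yazdandoost Hamedani [1] formulate this task as the misspecified SP problem

$$
\begin{aligned}
&(\textit{Optimization}):&&\min_x\max_y\ \mathcal L(x,y;\theta^*)\triangleq f(x)+\Phi(x,y;\theta^*)-h(y),\\
&(\textit{Learning}):&&\theta^*\in\operatorname*{argmin}_\theta\max_w\ l(\theta,w)\triangleq f_L(\theta)+\ell(\theta,w)-h_L(w).
\end{aligned}\tag{1}
$$

Here $\mathcal L$ is convex–concave, $l$ is strongly convex in $\theta$, and $\ell$ is affine in $w$. Their *Naive* and *Learning-aware* methods insert the current estimate $\theta_k$ into the accelerated primal-dual (APD) method of [2]. Write $e_k\triangleq\|\theta_k-\theta^*\|$. Both gap bounds in [1] are governed by $\frac1K\sum_{k\le K}e_k$, and the estimate $e_k=\mathcal O(1/k)$ gives the rate $\mathcal O(\log K/K)$.

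Classical lower bounds show that $1/k$ cannot be improved at any prescribed $k$. However, they use a different instance for each $k$, so they cannot be summed. A simultaneous scheme uses all the estimates produced on *one* instance. We therefore ask which whole sequences $(e_k)$ one instance can force, and what this costs in problem (1).

### 1.1 Literature Review

**Misspecified problems.** Coupled learning and optimization schemes are analyzed in [3, 4]. Dey et al. [5] obtain an $\mathcal O(1/K)$ ergodic rate for misspecified variational inequalities under conditions that include $\sum_ke_k<\infty$. This holds for their strongly monotone learning problem. We show that no first-order learner bounds this sum uniformly over the learning problems of [1].

**Lower bounds at a prescribed iteration.** Nemirovski [6] determined the complexity of linear equations. Ouyang and Xu [7] proved lower bounds for bilinear SP problems that match the orders in [2, 9]. Sharp constants are known for smooth convex minimization [8] and for accelerated Douglas–Rachford splitting [10]. Anytime lower bounds such as [11] fix the method across horizons but let the instance vary. None of these results determines the cumulative error on one instance.

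**Techniques.** Prescribing the convergence curve of a Krylov method is a classical idea [12]. Our construction also bounds the norm of the matrix and makes the dual solution as small as possible.

Randomly rotated matrices with repeated eigenvalues are used against randomized algorithms in [13, 14]. The bounds of [14] are within a factor of four of the upper bounds, so we prove a version that loses no constant.

On the upper-bound side, weighted summability of errors is familiar for inertial methods [15, 16]. Our optimal learner is a Peaceman–Rachford iteration [17] with varying step-sizes, related to those in [9, 10], and we derived it through the lifting of [18].

### 1.2 Contributions

- **Exact minimax value.** One explicit function decides which error sequences can be forced on bilinear learning problems. It gives the exact minimax value of every continuous, concave, nondecreasing function of $(e_0^2,\dots,e_{K-1}^2)$, for every $K$ (Theorem 3.4). This covers the weighted sums $\sum_kt_ke_k$ that appear in [1].
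- **Exact rate of the methods of [1].** Both methods converge at the rate $\mathcal O(\sqrt{\log K}/K)$, even when the learning problem has nonlinear coupling (Corollary 4.2). This rate is tight, whichever learner supplies the estimates (Theorem 4.3).
- **Optimal regret.** The smallest worst-case cumulative gap for problem (1) is of order $\sqrt{\log K}$ (Theorems 5.1 and 5.2).

| Worst-case quantity | Bound implied by [1] | This paper |
|---|---|---|
| $\sum_{k<K}e_k$, best learner, bilinear class | $\mathcal O(\log K)$ | $\varrho\sqrt{\frac12\ln K}+o(1)$ |
| Gap of the Naive and Learning-aware methods | $\mathcal O(\log K/K)$ | $\Theta(\sqrt{\log K}/K)$ |
| Cumulative gap of their averaged iterates | $\mathcal O(\log^2K)$ | $\Theta(\log^{3/2}K)$ |
| Cumulative gap, best method | $\mathcal O(\log^2K)$ | $\Theta(\sqrt{\log K})$ |

As usual in dimension-free complexity, the hard instances and their dimensions depend on $K$.

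### 1.3 Motivating Example

Suppose that $\theta^*$ is the minimum-norm interpolant of data $(A,b)$, that $\|\theta^*\|\le\varrho$, and that the decision $x$ should match $\theta^*$. This gives

$$
\min_{\|x\|\le\varrho}\max_{\|y\|\le1}\langle y,x-\theta^*\rangle,\qquad
\theta^*=\operatorname*{argmin}_\theta\max_w\ \frac\mu2\|\theta\|^2+\langle A\theta-b,w\rangle.\tag{2}
$$

The primal-dual gap at $(x,y)$ is $\|x-\theta^*\|+\varrho\|y\|+\langle y,\theta^*\rangle$. It is at least $\|x-\theta^*\|$, with equality at $y=0$. A decision-maker who acts while learning therefore pays the cumulative learning error.

## 2 Preliminaries

All spaces are Euclidean and finite-dimensional. We write $H_K\triangleq\sum_{k=1}^K1/k$.

### 2.1 Assumptions and Definitions

**Assumption 2.1.** The functions $f,h$ are proper, closed and convex, and $Z\triangleq\operatorname{dom}f\times\operatorname{dom}h$ is compact with diameter $D$. For each $\theta$, the function $\Phi(\cdot,\cdot;\theta)$ is differentiable and convex–concave. The operator $F_\theta\triangleq(\nabla_x\Phi,-\nabla_y\Phi)(\cdot\,;\theta)$ satisfies

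$$\|F_\theta(z)-F_{\theta'}(z')\|\le M_z\|z-z'\|+M_\theta\|\theta-\theta'\|\qquad(z,z'\in Z)$$

for some $M_z,M_\theta>0$.

**Assumption 2.2.** The functions $f_L,h_L$ are proper, closed and convex, and $f_L$ is $\mu$-strongly convex. For $w\in\operatorname{dom}h_L$, the function $\ell(\cdot,w)$ is convex with $L_1$-Lipschitz gradient. The function $\ell(\theta,\cdot)$ is affine, and its gradient $\nabla_w\ell(\theta)$ is $L_2$-Lipschitz in $\theta$. A saddle point $(\theta^*,w^*)$ of $l$ exists.

In [1] the strong convexity is placed in $\ell$. Moving the term $\frac\mu2\|\theta\|^2$ converts one convention into the other.

**Definition 2.1.** The *gap* of $z=(x,y)\in Z$ and the *regret* of a sequence $(z_k)$ are

$$\mathcal G(z)\triangleq\sup_{(x',y')\in Z}\{\mathcal L(x,y';\theta^*)-\mathcal L(x',y;\theta^*)\},\qquad \mathrm{Reg}_K\triangleq\sum_{k=0}^{K-1}\mathcal G(z_k).$$

**Definition 2.2.** The class $\mathcal B(\mu,L,R)$ consists of the learning problems, in any dimension, that satisfy Assumption 2.2 with $\ell(\theta,w)=\langle A\theta,w\rangle$, $\|A\|\le L$ and $\|w^*\|\le R$. Its *scale* is $\varrho\triangleq LR/\mu$.

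A *learner* is a measurable, possibly randomized, procedure that knows $f_L,h_L,\mu,L,R$ and announces $\theta_0,\theta_1,\dots$. Between consecutive announcements it obtains two products of $A$ or $A^\top$ with adaptively chosen vectors. It has no other access to $A$, and its computation is unrestricted.

Two products are the cost of one APD iteration. Substituting $\theta=\varrho\theta'$ and $w=Rw'$, and dividing $l$ by $L^2R^2/\mu$, maps the class onto $\mathcal B(1,1,1)$. We use this normalization in the proofs.

**Definition 2.3.** A *profile* is an element of $\mathcal P_K\triangleq\{a\in\mathbb R^K:a_0>\dots>a_{K-1}>0\}$. With $a_K\triangleq0$, its *cost* is

$$
\mathcal C(a)\triangleq\sum_{k=0}^{K-1}\frac{(a_k+a_{k+1})^2}{a_k-a_{k+1}}
=a_0+\sum_{k=1}^{K-1}\frac4{1/a_k-1/a_{k-1}}.\tag{3}
$$

The second form follows from $(s+t)^2=(s-t)^2+4st$. The first shows that $\mathcal C$ is smooth, convex and homogeneous of degree one on the open cone $\mathcal P_K$.

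We also use the three-point inequality. If $\chi$ is closed and $\nu$-strongly convex with $\nu\ge0$, and $u^+=\operatorname{prox}_\chi(u-q)$, then for every $\zeta$,

$$
\langle q,u^+-\zeta\rangle+\chi(u^+)-\chi(\zeta)\le\tfrac12\|u-\zeta\|^2-\tfrac{1+\nu}2\|u^+-\zeta\|^2-\tfrac12\|u^+-u\|^2.\tag{4}
$$

This holds because $u^+$ minimizes a $(1+\nu)$-strongly convex function.

## 3 Exact Complexity of the Learning Problem

In this section, we show that every profile of cost at most $\varrho^2$ can be forced as a sequence of squared errors. We then give a family of learners that matches this bound.

### 3.1 Lower Bound for Randomized Learners

**Lemma 3.1.** *For every $a\in\mathcal P_K$, there are an invertible symmetric matrix $J$ and a vector $b$ such that*

$$\|J\|\le1,\qquad\|J^{-1}b\|^2=a_0,\qquad\|J^{-2}b\|^2=\mathcal C(a).$$

*Moreover, for every $k<K$ and every polynomial $p$ of degree at most $2k$,*

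$$\|p(J)b-J^{-1}b\|^2\ge a_k.\tag{5}$$

*Proof.* Split $\Delta_k\triangleq a_k-a_{k+1}$ as $r_k+r_k'$, where

$$r_k\triangleq\frac{\Delta_ka_k}{a_k+a_{k+1}},\qquad r'_k\triangleq\frac{\Delta_ka_{k+1}}{a_k+a_{k+1}}.$$

Define $m_k>0$ by $m_0^{-2}=1/r_0$ and $m_k^{-2}=1/r_k+1/r'_{k-1}$ for $1\le k<K$. For $u\in\mathbb R^K$, put $\phi_k=u_k/\sqrt{\Delta_k}$ and $\phi_{-1}=0$. Define an invertible bidiagonal matrix $B$ by

$$(Bu)_k\triangleq m_k(\phi_k-\phi_{k-1}).$$

Then $(Bu)_0^2=r_0\phi_0^2$. For $k\ge1$, the Cauchy–Schwarz inequality gives $(Bu)_k^2\le r_k\phi_k^2+r'_{k-1}\phi_{k-1}^2$. Hence $\|Bu\|^2\le\sum_k\Delta_k\phi_k^2=\|u\|^2$.

Let $u_k^*\triangleq\sqrt{\Delta_k}$ and $v_k^*\triangleq a_k/m_k$. We have $Bu^*=(m_0,0,\dots,0)$ and $(B^\top v^*)_k=(a_k-a_{k+1})/\sqrt{\Delta_k}=u_k^*$. Also, $\|u^*\|^2=a_0$ and

$$\|v^*\|^2=\sum_{k=0}^{K-1}\frac{a_k^2}{r_k}+\sum_{k=0}^{K-2}\frac{a_{k+1}^2}{r'_k}=\sum_{k=0}^{K-1}\frac{(a_k+a_{k+1})^2}{\Delta_k}=\mathcal C(a).$$

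Set $J(u,v)\triangleq(B^\top v,Bu)$ and $b\triangleq(0,Bu^*)$. Then $J^{-1}b=(u^*,0)$ and $J^{-2}b=(0,v^*)$, which proves the norm claims.

In the coordinate order $v_0,u_0,v_1,u_1,\dots$, the matrix $J$ is tridiagonal and $b$ is supported on the first coordinate. If $\deg p\le2k$, the coordinates $u_k,\dots,u_{K-1}$ of $p(J)b$ therefore vanish. The left side of (5) is thus at least $\sum_{j\ge k}\Delta_j=a_k$. ∎

**Theorem 3.2.** *Let $a\in\mathcal P_K$ satisfy $\mathcal C(a)\le\varrho^2$, and let $\delta\in(0,1)$. There are a vector $b$ and a random matrix $A$ such that the learning problem in (2) belongs to $\mathcal B(\mu,L,R)$, has $\|\theta^*\|\le\varrho$, and satisfies, for every learner,*

$$\mathbb P\big(e_k^2\ge(1-\delta)a_k\ \text{ for all }k<K\big)\ge1-\delta.$$

*Proof.* Take $J,b$ from Lemma 3.1, and let $A$ be the random matrix of Lemma A.1. The saddle point is $\theta^*=A^{-1}b$, $w^*=-A^{-2}b$. Hence $\|A\|\le1$ and $\|\theta^*\|^2=a_0\le\mathcal C(a)=\|w^*\|^2\le1$. The estimate $\theta_k$ is announced after $2k$ products. Lemma A.1 with $r=0$ and inequality (5) give the claim. ∎

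### 3.2 Reflected Primal-dual Learner

The matching learner has parameters $s_0=0$ and $s_1,s_2,\ldots>0$. We state it for $\mu=L=1$.

---
**Algorithm 1** Reflected primal-dual learner

Initialize $p_0=0$ and $v_0=0$. For $k=0,1,\dots$:

1. $\theta_k\gets\operatorname{argmin}_\theta\{f_L(\theta)+\langle A^\top v_k-p_k,\theta\rangle+\frac{s_k}2\|\theta\|^2\}$
2. $p_{k+1}\gets(s_k+s_{k+1})\theta_k-p_k$
3. $v_{k+1}\gets2\operatorname{prox}_{s_{k+1}h_L}(v_k+Ap_{k+1})-v_k$

---

Computing $\theta_0$ needs no product, and each further estimate needs two. Algorithm 1 is therefore a learner in the sense of Definition 2.2.

**Lemma 3.3.** *Let $c_k\triangleq(s_k+1)^2-(s_{k+1}-1)^2$. On every problem in $\mathcal B(1,1,1)$ and for every $K$, Algorithm 1 satisfies $\sum_{k<K}c_ke_k^2\le\|w^*\|^2$.*

*Proof.* Write $\hat\theta_k=\theta_k-\theta^*$, $\hat p_k=p_k-s_k\theta^*$ and $\hat v_k=v_k-w^*$. Define

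$$Q_\pm(p,v)\triangleq\|p\|^2\pm2\langle Ap,v\rangle+\|v\|^2.$$

Both forms are nonnegative because $\|A\|\le1$.

We have $-A^\top w^*\in\partial f_L(\theta^*)$ and, by line 1, $p_k-A^\top v_k-s_k\theta_k\in\partial f_L(\theta_k)$. The difference of these subgradients is $u_k\triangleq\hat p_k-A^\top\hat v_k-s_k\hat\theta_k$. Strong convexity gives $\langle u_k,\hat\theta_k\rangle\ge e_k^2$. By this definition and line 2,

$$\hat p_k-A^\top\hat v_k=s_k\hat\theta_k+u_k,\qquad\hat p_{k+1}+A^\top\hat v_k=s_{k+1}\hat\theta_k-u_k.$$

Since $Q_\pm(p,v)=\|p\pm A^\top v\|^2+\|v\|^2-\|A^\top v\|^2$, it follows that

$$
Q_-(\hat p_k,\hat v_k)-Q_+(\hat p_{k+1},\hat v_k)
=(s_k^2-s_{k+1}^2)e_k^2+2(s_k+s_{k+1})\langle u_k,\hat\theta_k\rangle\ge c_ke_k^2.\tag{6}
$$

The map $2\operatorname{prox}_{s_{k+1}h_L}-I$ is nonexpansive. It sends $v_k+Ap_{k+1}$ to $v_{k+1}-Ap_{k+1}$. Since $A\theta^*\in\partial h_L(w^*)$, it also sends $w^*+s_{k+1}A\theta^*$ to $w^*-s_{k+1}A\theta^*$. Therefore $\|\hat v_{k+1}-A\hat p_{k+1}\|\le\|\hat v_k+A\hat p_{k+1}\|$, which is equivalent to

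$$Q_-(\hat p_{k+1},\hat v_{k+1})\le Q_+(\hat p_{k+1},\hat v_k).$$

Combine this with (6), sum over $k$, and use $Q_-(\hat p_0,\hat v_0)=\|w^*\|^2$. ∎

We now present the main result of this section.

**Theorem 3.4.** *Let $\Psi:\mathbb R_+^K\to\mathbb R$ be continuous, concave and nondecreasing in each coordinate. Then*

$$
\inf_{\text{learners}}\ \sup_{\mathcal B(\mu,L,R)}\mathbb E\,\Psi(e_0^2,\dots,e_{K-1}^2)
=\sup\{\Psi(a):a\in\mathcal P_K,\ \mathcal C(a)\le\varrho^2\}.
$$

*The infimum is unchanged if it is restricted to Algorithm 1 with deterministic parameters.*

*Proof.* For any feasible $a$, Theorem 3.2 bounds the left side below by $(1-\delta)\Psi((1-\delta)a)+\delta\Psi(0)$. Letting $\delta\downarrow0$ proves one inequality.

For the other, fix $\eta>0$ and maximize $\Psi(a)+\eta\ln a_{K-1}$ over $\{a\in\mathcal P_K:\mathcal C(a)\le1\}$. On this set, (3) gives $a_0\le1$ and $a_k-a_{k+1}\ge a_{K-1}^2$. Along a maximizing sequence, $a_{K-1}$ stays bounded away from zero. Hence a maximizer $a\in\mathcal P_K$ exists.

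Run Algorithm 1 with

$$s_{k+1}=\frac{a_k+a_{k+1}}{a_k-a_{k+1}},\qquad0\le k<K.$$

Differentiating (3) gives

$$\partial\mathcal C/\partial a_k=2s_{k+1}-s_{k+1}^2+2s_k+s_k^2=c_k.$$

Thus $\nabla\mathcal C(a)=c$, and homogeneity gives $\langle c,a\rangle=\mathcal C(a)$.

Slater's condition holds by scaling. The optimality conditions therefore provide $\lambda\ge0$ with $\lambda(1-\mathcal C(a))=0$ such that $\lambda c-(0,\dots,0,\eta/a_{K-1})$ is a supergradient of $\Psi$ at $a$.

On any instance, Lemma 3.3 shows that $\tilde a=(e_k^2)_{k<K}$ satisfies $\langle c,\tilde a\rangle\le1$. Consequently,

$$\Psi(\tilde a)\le\Psi(a)+\lambda\langle c,\tilde a-a\rangle+\eta\Big(1-\frac{\tilde a_{K-1}}{a_{K-1}}\Big)\le\Psi(a)+\eta.$$

Since $a$ is feasible and $\eta$ is arbitrary, the proof is complete. ∎

**Corollary 3.5.** *For every $K\ge1$,*

$$
\varrho\sqrt{\tfrac12H_K}\ \le\ \inf_{\text{learners}}\ \sup_{\mathcal B(\mu,L,R)}\mathbb E\sum_{k<K}e_k\ \le\ \varrho\sqrt{\tfrac12H_K+\ln2}.
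$$

*Algorithm 1 with $s_k=k$ attains the upper bound for all $K$ at once, and it satisfies*

$$\sum_{k=0}^\infty(2k+1)e_k^2\le\varrho^2.\tag{7}$$

*Proof.* The choice $s_k=k$ gives $c_k=2k+1$, and hence (7). Put

$$O_K\triangleq\sum_{k<K}\frac1{2k+1}=H_{2K}-\tfrac12H_K\le\tfrac12H_K+\ln2.$$

By the Cauchy–Schwarz inequality, $\sum_{k<K}e_k\le\varrho\sqrt{O_K}$.

For the lower bound, normalize $\varrho=1$ and take

$$a_k=\frac1{2H_K(k+1)^2},\qquad0\le k<K.\tag{8}$$

By (3), $\mathcal C(a)=(4O_K-3)/(2H_K)$. This is at most $1$ because $4\ln2<3$. Finally, $\sum_k\sqrt{a_k}=\sqrt{H_K/2}$, and Theorem 3.4 applies. ∎

**Remark 3.1.** Theorem 3.2 has a converse. Given positive numbers $\bar a_k$, let $\mathcal C^*$ be the infimum of $\mathcal C(a)$ over profiles $a\ge\bar a$. For $\Psi(a)=\min_ka_k/\bar a_k$, homogeneity shows that the value in Theorem 3.4 is $\varrho^2/\mathcal C^*$. Thus:

- If $\mathcal C^*<\varrho^2$, every learner can be forced to have $e_k^2\ge\bar a_k$ at all $k<K$, with probability arbitrarily close to one.
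- If $\mathcal C^*>\varrho^2$, one deterministic learner has $e_k^2<\bar a_k$ at some $k<K$ on every instance.

**Remark 3.2.** As a check, maximizing $\sqrt{a_{K-1}}$ subject to $\mathcal C(a)\le\varrho^2$ gives $\varrho/(2K-1)$. This is the classical Chebyshev value for linear equations [6]. Summing these single-iteration values gives about $\frac\varrho2\ln K$, whereas the true cumulative value is about $\varrho\sqrt{\frac12\ln K}$.

## 4 Exact Rate of the Naive and Learning-aware Methods

### 4.1 Upper Bound

The analysis in [1, Remark 3.3] invokes the estimate $e_k^2=\mathcal O(1/k^2)$ of [2]. That estimate is proved in [2] for the schedule below, in which the ratio $\gamma_k'$ increases. We take this to be the intended learner, although the listing in [1, Algorithm 2] shows a fixed ratio.

Start from $(\theta_0,w_0)$, $q_0=0$ and $\tau_0',\gamma'_0>0$. With $\sigma_k'=\gamma_k'\tau_k'$, compute

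$$
\begin{aligned}
w_{k+1}&=\operatorname{prox}_{\sigma_k'h_L}\big(w_k+\sigma_k'\nabla_w\ell(\theta_k)+q_k\big),\\
\theta_{k+1}&=\operatorname{prox}_{\tau_k'f_L}\big(\theta_k-\tau_k'\nabla_\theta\ell(\theta_k,w_{k+1})\big),\\
q_{k+1}&=\sigma_k'\big(\nabla_w\ell(\theta_{k+1})-\nabla_w\ell(\theta_k)\big).
\end{aligned}\tag{9}
$$

Let $\Lambda_k\triangleq\ell(\theta_{k+1},w_{k+1})-\ell(\theta_k,w_{k+1})-\langle\nabla_\theta\ell(\theta_k,w_{k+1}),\theta_{k+1}-\theta_k\rangle$. The step is accepted if

$$2\sigma_k'\Lambda_k+\|q_{k+1}\|^2\le\gamma_k'\|\theta_{k+1}-\theta_k\|^2.\tag{10}$$

Otherwise $\tau_k'$ is multiplied by a fixed $\rho'\in(0,1)$ and the step is repeated. After acceptance, set $\gamma'_{k+1}=\gamma_k'(1+\mu\tau_k')$ and $\tau'_{k+1}=\tau_k'\sqrt{\gamma_k'/\gamma'_{k+1}}$.

The next proof uses the energy argument of [2] and retains the Lagrangian gap at every step.

**Lemma 4.1.** *Under Assumption 2.2, the learner (9) satisfies*

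$$\mathcal E\triangleq\sum_{k=0}^\infty(k+1)e_k^2\le C\big(e_0^2+\|w_0-w^*\|^2\big),$$

*where $C$ depends only on $\mu,L_1,L_2$ and the step-size parameters.*

*Proof.* Let $\hat w_k=w_k-w^*$. Apply (4) to the $\theta$-step and multiply by $\gamma_k'$. Using the convexity of $\ell(\cdot,w_{k+1})$ and (10), we obtain

$$\sigma_k'\big[l(\theta_{k+1},w_{k+1})-l(\theta^*,w_{k+1})\big]\le\tfrac12\gamma_k'e_k^2-\tfrac12\gamma'_{k+1}e_{k+1}^2-\tfrac12\|q_{k+1}\|^2.$$

Since $\ell$ is affine in $w$, applying (4) to the $w$-step gives

$$
\begin{aligned}
\sigma_k'\big[l(\theta_{k+1},w^*)-l(\theta_{k+1},w_{k+1})\big]\le{}&\langle q_k-q_{k+1},\hat w_{k+1}\rangle\\
&+\tfrac12\|\hat w_k\|^2-\tfrac12\|\hat w_{k+1}\|^2-\tfrac12\|w_{k+1}-w_k\|^2.
\end{aligned}
$$

Add these inequalities and use $\langle q_k,w_{k+1}-w_k\rangle\le\frac12\|q_k\|^2+\frac12\|w_{k+1}-w_k\|^2$. With $U_k\triangleq\gamma_k'e_k^2+\|\hat w_k+q_k\|^2$, this yields

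$$\mu\sigma_k'e_{k+1}^2\le2\sigma_k'\big[l(\theta_{k+1},w^*)-l(\theta^*,w_{k+1})\big]\le U_k-U_{k+1}.$$

The first inequality uses the saddle point property and the strong convexity of $l(\cdot,w^*)$. Hence $\sum_k\sigma'_ke_{k+1}^2\le U_0/\mu$.

It remains to show that $\sigma'_k=\Omega(k+1)$. The quantity $\pi_k\triangleq\tau_k'\sqrt{\gamma_k'}$ changes only through backtracking. Test (10) holds whenever $L_1\pi_k/\sqrt{\gamma_0'}+L_2^2\pi_k^2\le1$. Thus $\pi_k\ge\underline\pi$ for a constant $\underline\pi>0$.

It follows that $\gamma'_{k+1}\ge\gamma'_k+\mu\underline\pi\sqrt{\gamma'_k}$. The function $t\mapsto\sqrt{t^2+\mu\underline\pi t}-t$ is positive and increasing. So $\sqrt{\gamma_k'}$ grows at least linearly, and so does $\sigma_k'=\pi_k\sqrt{\gamma_k'}$. ∎

Let $\bar z_K$ denote the averaged iterate of the Naive or the Learning-aware method. For the latter, take the parameter $c_\beta$ of [1] positive, so that the bound there is finite. Under their hypotheses, Theorems 3.1 and 3.6 of [1] give

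$$\mathcal G(\bar z_K)\le\frac{C'}K\Big(1+\sum_{k=0}^K(e_k+e_k^2)\Big),\tag{11}$$

where $C'$ depends only on $D$, the Lipschitz constants and the step-size parameters.

**Corollary 4.2.** *Under those hypotheses and Assumption 2.2, both methods with the learner (9) satisfy*

$$\mathcal G(\bar z_K)\le\frac{C'}K\big(1+\mathcal E+\sqrt{\mathcal EH_{K+1}}\big)=\mathcal O\Big(\frac{\sqrt{\log K}}K\Big).$$

*Consequently, $\sum_{n=1}^K\mathcal G(\bar z_n)=\mathcal O(\log^{3/2}K)$.*

*Proof.* Apply the Cauchy–Schwarz inequality and Lemma 4.1 in (11). ∎

### 4.2 A Matching Example

Let $f$ and $h$ be the indicator function of $[-1,1]$, and let

$$\Phi(x,y;\theta)=y\,(x-\psi(\theta)),\qquad\psi(\theta^*)=0.\tag{12}$$

Then $\mathcal G(x,y)=|x|+|y|$. Write $\psi_k=\psi(\theta_k)$ and $\psi_{-1}=\psi_0$, and start from $x_{-1}=x_0=y_0=0$. With constant step-sizes satisfying $\sigma\tau\le1$, the two methods of [1] read

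$$y_{k+1}=\Pi\big(y_k+\sigma(2x_k-x_{k-1}-u_k)\big),\qquad x_{k+1}=\Pi(x_k-\tau y_{k+1}),\tag{13}$$

where $\Pi$ is the projection onto $[-1,1]$. The Naive method has $u_k=\psi_k$, and the Learning-aware method has $u_k=2\psi_k-\psi_{k-1}$. The output is $\bar z_n=\frac1n\sum_{k=1}^n(x_k,y_k)$.

This covers the backtracking version too. Its test accepts every step on (12) when $\sigma\tau\le c_\alpha$ and $c_\alpha+c_\beta\le1$, in the notation of [1].

**Theorem 4.3.** *Fix $\sigma,\tau>0$ with $\sigma\tau\le1$. There is $\kappa\in(0,1)$ with the following property. For every $K$ and every learner, there are a problem in $\mathcal B(1,1,1)$ and a smooth $1$-Lipschitz function $\psi$ for which, with probability at least $1/2$, both methods satisfy*

$$\mathcal G(\bar z_n)\ge\frac1n\Big(\frac{\kappa H_n}{4\sqrt{H_K}}-2-\frac1\sigma\Big),\qquad1\le n\le K.$$

*In particular, $\mathcal G(\bar z_K)=\Omega(\sqrt{\log K}/K)$ and $\sum_{n=1}^K\mathcal G(\bar z_n)=\Omega(\log^{3/2}K)$.*

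*Proof.* First omit the projections in (13). With $\alpha=\sigma\tau$, eliminating $y$ gives

$$x_{k+1}=(1-\alpha)(2x_k-x_{k-1})+\alpha u_k.$$

Both characteristic roots have modulus $\sqrt{1-\alpha}<1$, and $y_{k+1}=(x_k-x_{k+1})/\tau$. Hence $|x_k|,|y_k|\le C_0\sup_j|u_j|$ for some $C_0=C_0(\sigma,\tau)\ge1$. Set $\kappa=1/(2C_0)$. If $0\le\psi\le\kappa$, then $|u_j|\le2\kappa$, and by induction the projections are never active.

Summing the $y$-updates then gives

$$\sum_{k=1}^nx_k=\sum_{k<n}u_k+\Big(\frac1\sigma-\tau\Big)y_n\ge\sum_{k<n}\psi_k-1-\frac1\sigma.\tag{14}$$

Apply Theorem 3.2 to the profile (8) with $\delta=1/2$. By Fubini's theorem, there is a fixed learning problem on which, with probability at least $1/2$,

$$e_k\ge\underline e_k\triangleq\frac1{2(k+1)\sqrt{H_K}}\qquad\text{for all }k<K.$$

The learner does not use $\Phi$, so we may now choose

$$\psi(\theta)\triangleq\kappa\tanh\Big(\sqrt{\|\theta-\theta^*\|^2+K^{-2}}-K^{-1}\Big).$$

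This function is smooth and $\kappa$-Lipschitz, takes values in $[0,\kappa]$, and vanishes at $\theta^*$.

Since $\tanh t\ge t/2$ on $[0,1]$, we have $\psi_k\ge\frac\kappa2(\underline e_k-1/K)$. Thus $\sum_{k<n}\psi_k\ge\kappa H_n/(4\sqrt{H_K})-1$, and (14) proves the bound. The last claim follows from $\sum_{n\le K}H_n/n\ge H_K^2/2$. ∎

**Remark 4.1.** All Lipschitz constants that [1] requires of $\Phi$ can be taken at most $1$ in this example. The curvature of $\psi$ grows with $K$, which those assumptions allow.

Start (9) at the origin with $\sigma'_0\tau'_0\le1$. On $\mathcal B(1,1,1)$ it never backtracks, so it is a learner in the sense of Definition 2.2. The constant in Corollary 4.2 is then uniform over these examples, and the two bounds match.

## 5 Optimal Regret

We now consider arbitrary methods that commit to a decision $z_k\in Z$ in every round. Between consecutive decisions, a method may perform one learning iteration and a fixed number of evaluations of $F_\theta$. The first result shows that each half of (1) forces unbounded regret on its own.

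**Theorem 5.1.** *The following hold for every randomized method and every $K$.*

1. *On problems (2) whose learning part lies in $\mathcal B(\mu,L,R)$, the worst-case expected regret is at least $\varrho\sqrt{H_K/2}$, even if $\Phi$ is completely known.*
2. *If $\theta^*$ is known and $c\ge1$ evaluations of $F_{\theta^*}$ are allowed per round, the worst-case expected regret over bilinear problems on unit balls with $M_z=1$ is at least $H_K/(4c\sqrt{H_{cK}})$.*

*Proof.* In (2), the function $\Phi$ carries no information about $A$. Hence $(x_k)$ is a learner, and $\mathcal G(z_k)\ge\|x_k-\theta^*\|$. Part 1 follows from Theorem 3.2 with $\varrho^2$ times the profile (8), by letting $\delta\downarrow0$.

For part 2, take $J,b$ from Lemma 3.1 for the profile (8) with horizon $cK$. Apply Lemma A.1 to the pair $(J,b')$, where $b'=J^{-1}b$, with $r=1$ and $\delta=1/2$. Let $\Phi=\langle y,Ax-b'\rangle$.

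Since $\|A^{-1}b'\|\le1$, we have $\mathcal G(z_k)\ge\|Ax_k-b'\|$. Each evaluation of the operator uses two products. With probability at least $1/2$, there are thus polynomials $p_k$ of degree at most $2ck$ such that, for all $k<K$,

$$\|Ax_k-b'\|^2\ge\tfrac12\|p_k(J)b-J^{-1}b\|^2\ge\tfrac12a_{ck}\ge\frac1{4c^2H_{cK}(k+1)^2}.$$

Take square roots, sum over $k$, and take expectations. ∎

Summing an $\mathcal O(1/k)$ bound on the gap gives only $\mathcal O(\log K)$ regret. To reach $\sqrt{\log K}$, we approximate a single proximal point trajectory [19] of the true problem, whose step lengths are square-summable. Each phase recomputes this trajectory from its starting point with the latest estimate. Errors from earlier estimates therefore do not accumulate.

Scale $\mathcal L$ so that $M_z=1$, and let $g(z)\triangleq f(x)+h(y)$. An *extragradient step* [20] for $(F,\chi)$ maps $u$ to $u^+$ through

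$$u'=\operatorname{prox}_\chi(u-F(u)),\qquad u^+=\operatorname{prox}_\chi(u-F(u')).\tag{15}$$

---
**Algorithm 2** Recomputed proximal point method for misspecified SP problems

Choose $z_0\in Z$ and set $z_1=z_0$. Perform one learning iteration per round. Phase $j=0,1,\dots$ runs during rounds $2^j\le k<2^{j+1}$:

1. Let $\vartheta_j$ be the average of $\{\theta_k:2^{j-1}\le k<2^j\}$, with $\vartheta_0=\theta_0$. Set $q_0=z_0$.
2. For $i=0,\dots,j$, obtain $q_{i+1}$ by $(j-i+1)2^{i+1}$ extragradient steps from $q_i$ for the pair $\big(F_{\vartheta_j},\ g+2^{-i-1}\|\cdot-q_i\|^2\big)$.
3. Take $2^j$ extragradient steps from $q_{j+1}$ for $(F_{\vartheta_j},g)$. Let $\hat z_j$ be the average of their intermediate points $u'$.
4. Use $z_k=\hat z_j$ in rounds $2^{j+1}\le k<2^{j+2}$.

---

Line 2 takes at most $2^{j+1}\sum_{m\ge0}(m+1)2^{-m}=8\cdot2^j$ steps. Nine extragradient steps per round therefore suffice.

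**Theorem 5.2.** *Suppose Assumption 2.1 holds and $\mathcal E=\sum_k(k+1)e_k^2<\infty$. Then Algorithm 2 satisfies*

$$\sum_{k=2}^\infty(k+1)\,\mathcal G(z_k)^2\le8D^2\big(10M_zD+54M_\theta\sqrt{\mathcal E}\big)^2.\tag{16}$$

*Consequently, for every $K\ge2$,*

$$\mathrm{Reg}_K\le2\mathcal G(z_0)+\big(29M_zD^2+153M_\theta D\sqrt{\mathcal E}\big)\sqrt{\ln K}.$$

*Proof.* See Appendix B. ∎

**Remark 5.1.** Lemma 4.1 bounds $\mathcal E$ for every learning problem satisfying Assumption 2.2. On the bilinear class, (7) gives $\mathcal E\le\varrho^2$. With Theorem 5.1, this shows that the minimax regret of problem (1) is $\Theta(\sqrt{\log K})$.

## 6 Conclusion

We determined the exact cumulative cost of learning the parameter of a misspecified SP problem from a strongly convex bilinear learning problem. The function $\mathcal C$ characterizes the error sequences that one instance can force, and randomization does not lower the minimax value. The rate of the two methods of [1] improves from $\log K/K$ to $\sqrt{\log K}/K$, and no further. When decisions are made throughout the learning process, the optimal regret is of order $\sqrt{\log K}$.

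For nonlinear learning couplings, our bounds match in order, and the sharp constant remains open. We have not considered non-Euclidean distances or learning problems with multiple solutions.

## Appendix A: Supporting Lemmas

The first lemma reduces randomized matrix-vector procedures to polynomials. Its random matrix model follows [13, 14].

**Lemma A.1.** *Let $J$ be symmetric and invertible, and let $b\ne0$, $T\in\mathbb N$ and $\delta\in(0,1)$. Let*

$$A=U(J\oplus\dots\oplus J)U^\top$$

*have $N$ blocks. Here $b$ is padded with zeros, and $U$ is Haar distributed on the orthogonal matrices that fix $b$. For all sufficiently large $N$, the following holds for every randomized procedure with $T$ steps, each of which is, in a prescribed order, a product with $A$ or the announcement of a vector.*

*With probability at least $1-\delta$, every announced vector $\xi$ admits a polynomial $p$, of degree at most the number of preceding products, such that*

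$$\|A^r(\xi-A^{-1}b)\|^2\ge(1-\delta)\,\|J^r(p(J)b-J^{-1}b)\|^2,\qquad r\in\{0,1\}.$$

*Proof.* Fix the random seed of the procedure. Let $\lambda_1,\dots,\lambda_n$ be the distinct eigenvalues of $J$, and let $P_i$ be the corresponding spectral projectors of $A$. Each $P_i$ has rank at least $N$. The numbers $\|P_ib\|$ are deterministic and equal to their counterparts for $J$.

*Step 1: a stronger oracle.* Let $\xi_t$ be the vector submitted or announced at step $t$. Let $n_t$ be the number of products among the first $t$ steps. Start with $S_0=\{0\}$ and $W_0=\operatorname{span}\{b\}$. At step $t$, measurably choose a unit vector $g_t\perp W_{t-1}$ with $\xi_t\in W_{t-1}+\mathbb Rg_t$. Reveal

$$Y_t\triangleq(P_1g_t,\dots,P_ng_t,A^{n_t}b),$$

and set

$$S_t\triangleq S_{t-1}+\operatorname{span}\{P_ig_t:i\le n\},\qquad W_t\triangleq S_t+\operatorname{span}\{b,Ab,\dots,A^{n_t}b\}.$$

Then $g_t\in S_t$ and $\xi_t\in W_t$. The space $S_t$ is spanned by known eigenvectors of $A$ with known eigenvalues. At a product step $n_t=n_{t-1}+1$, so $Y_1,\dots,Y_t$ determine $A\xi_t$. These data therefore determine $\xi_{t+1}$ and $g_{t+1}$. Moreover, $\dim W_t\le d_0\triangleq(n+1)T+1$, which does not depend on $N$.

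*Step 2: conditional invariance.* We claim that, given $Y_1,\dots,Y_t$, the law of $A$ is invariant under $A\mapsto QAQ^\top$ for every orthogonal $Q$ that fixes $W_t$ pointwise. This holds for $t=0$.

Assume it for $t-1$, and condition on $Y_1,\dots,Y_{t-1}$. Let $\Gamma$ be the compact group that fixes $W_{t-1}+\mathbb Rg_t$ pointwise. For $Q\in\Gamma$, replacing $A$ by $QAQ^\top$ replaces $Y_t$ by $QY_t$. Hence $(QY_t,QAQ^\top)$ and $(Y_t,A)$ have the same law.

Let $\mathsf K(y,\cdot)$ be a conditional law of $A$ given $Y_t=y$. For each $Q\in\Gamma$, the image of $\mathsf K(Qy,\cdot)$ under $A\mapsto Q^\top AQ$ is another version of it. Average these versions over Haar measure on $\Gamma$. At each $y$, the resulting version is invariant under every $Q\in\Gamma$ that fixes $y$. These are exactly the orthogonal maps that fix $W_t$, which proves the claim.

*Step 3: $S_T$ is nearly orthogonal to $b$.* The space $S_{t-1}$ is invariant under every $P_i$ and is orthogonal to $g_t$. Hence the vectors $P_ig_t$ are orthogonal to $S_{t-1}$ and to one another. Writing $\Pi_S$ for the orthogonal projector onto $S$, and reading $0/0$ as $0$, we have

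$$\|\Pi_{S_T}b\|^2=\sum_{t\le T}\sum_{i\le n}\frac{\langle b,P_ig_t\rangle^2}{\|P_ig_t\|^2}.$$

Condition on $Y_1,\dots,Y_{t-1}$, and conjugate $A$ by an independent Haar map that fixes $W_{t-1}$. By Step 2, the $(t,i)$ term has the same law as $\langle P_ib,\omega\rangle^2/\|P_i\omega\|^2$. Here $\omega$ is a standard Gaussian vector in $W_{t-1}^\perp$, independent of $A$.

The numerator has mean at most $\|b\|^2$. The denominator is at least the squared norm of the projection of $\omega$ onto $\operatorname{range}(P_i)\cap W_{t-1}^\perp$, a space of dimension at least $N-d_0$. Thus the term exceeds any given $\eta>0$ with probability at most

$$\frac{2\|b\|^2}{\eta N}+\mathbb P\big(\chi^2_{N-d_0}<N/2\big).$$

This tends to zero as $N\to\infty$, uniformly over procedures and seeds. For large $N$, with probability at least $1-\delta$, we therefore have

$$\|\Pi_{S_T}b\|^2\le\delta\min\{\|P_ib\|^2:P_ib\ne0\}.\tag{17}$$

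*Step 4: conclusion.* The projector $\Pi_{S_T}$ commutes with every $P_i$. On the event (17), it follows that $\|(I-\Pi_{S_T})P_ib\|^2\ge(1-\delta)\|P_ib\|^2$ for all $i$.

An announced vector has the form $\xi_t=s+p(A)b$ with $s\in S_T$ and $\deg p\le n_t$. Projecting onto $S_T^\perp$ gives

$$\|A^r(\xi_t-A^{-1}b)\|^2\ge\sum_i\lambda_i^{2r}\big(p(\lambda_i)-\lambda_i^{-1}\big)^2\|(I-\Pi_{S_T})P_ib\|^2.$$

The right side is at least $(1-\delta)\|J^r(p(J)b-J^{-1}b)\|^2$. ∎

The second lemma collects standard estimates for the extragradient step.

**Lemma A.2.** *Let $F$ be monotone and $1$-Lipschitz on $Z$. Let $\chi$ be closed and $\nu$-strongly convex with domain $Z$, where $\nu\ge0$. For $u\in Z$, the step (15) satisfies:*

1. *$\langle F(u'),u'-\zeta\rangle+\chi(u')-\chi(\zeta)\le\frac12\|u-\zeta\|^2-\frac{1+\nu}2\|u^+-\zeta\|^2$ for all $\zeta\in Z$.*
2. *If $0\in F(p)+\partial\chi(p)$, then $\|u^+-p\|^2\le\|u-p\|^2/(1+\nu)$.*
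3. *If $r\in F(p)+\partial\chi(p)$, then $\|u^+-p\|\le\|u-p\|+2\|r\|$.*

*Proof.* Apply (4) to $u^+$ with comparison point $\zeta$, and to $u'$ with comparison point $u^+$. Add the results and use

$$\langle F(u')-F(u),u'-u^+\rangle\le\tfrac12\|u'-u\|^2+\tfrac12\|u'-u^+\|^2.$$

This proves part 1.

If $r\in F(p)+\partial\chi(p)$, then at $\zeta=p$ the left side of part 1 is at least $\langle r,u'-p\rangle$. Taking $r=0$ gives part 2.

In general, $p=\operatorname{prox}_\chi(p-F(p)+r)$, so $\|u'-p\|\le2\|u-p\|+\|r\|$. Hence $\|u^+-p\|^2\le\|u-p\|^2+2\|r\|(2\|u-p\|+\|r\|)$, which gives part 3. ∎

## Appendix B: Proof of Theorem 5.2

Assume $M_z=1$. Let $\mathcal R_i\triangleq(I+2^i(F_{\theta^*}+\partial g))^{-1}$. This resolvent is firmly nonexpansive, so both $\mathcal R_i$ and $I-\mathcal R_i$ are nonexpansive.

Define the reference trajectory by $p_0=z_0$ and $p_{i+1}=\mathcal R_i(p_i)$, and let $d_i\triangleq\|p_{i+1}-p_i\|$. For a saddle point $z^*$, firm nonexpansiveness gives $d_i^2\le\|p_i-z^*\|^2-\|p_{i+1}-z^*\|^2$. By Young's convolution inequality,

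$$\bar d_j\triangleq\sum_{i=0}^j2^{-(j-i+1)}d_i\qquad\text{satisfies}\qquad\sum_j\bar d_j^{\,2}\le\sum_id_i^2\le D^2.\tag{18}$$

Note also that $d_j\le2\bar d_j$.

Let $\varepsilon_j\triangleq M_\theta\|\vartheta_j-\theta^*\|$. For $j\ge1$, Jensen's inequality gives

$$4^j\|\vartheta_j-\theta^*\|^2\le2^{j+1}\sum_{2^{j-1}\le k<2^j}e_k^2\le4\sum_{2^{j-1}\le k<2^j}(k+1)e_k^2.$$

Including the term $j=0$, we obtain

$$\sum_j(2^j\varepsilon_j)^2\le4M_\theta^2\mathcal E.\tag{19}$$

*Line 2 tracks the reference trajectory.* Fix a phase $j$, and let $\tilde{\mathcal R}_i$ be the resolvent with $\vartheta_j$ in place of $\theta^*$. If $v=\tilde{\mathcal R}_i(u)$, then $v=\mathcal R_i\big(u-2^i(F_{\vartheta_j}-F_{\theta^*})(v)\big)$. Hence

$$\|\tilde{\mathcal R}_i(u)-\mathcal R_i(u)\|\le2^i\varepsilon_j.$$

The $i$-th subproblem in line 2 has solution $\tilde{\mathcal R}_i(q_i)$ and modulus $\nu=2^{-i}$. By Lemma A.2(2), every $2^{i+1}$ steps at least halve the distance to this solution. Put $\beta_i\triangleq2^{-(j-i+1)}$ and $\delta_i\triangleq\|q_i-p_i\|$. Then

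$$\|q_{i+1}-\tilde{\mathcal R}_i(q_i)\|\le\beta_i\|q_i-\tilde{\mathcal R}_i(q_i)\|\le\beta_i(d_i+\delta_i+2^i\varepsilon_j),$$

where the last step uses the nonexpansiveness of $I-\mathcal R_i$. Also, $\|\tilde{\mathcal R}_i(q_i)-p_{i+1}\|\le\delta_i+2^i\varepsilon_j$. Therefore

$$\delta_{i+1}\le(1+\beta_i)\delta_i+2^{i+1}\varepsilon_j+\beta_id_i.$$

Since $\delta_0=0$ and $\prod_{i\le j}(1+\beta_i)<3$, it follows that

$$\delta_{j+1}\le12\cdot2^j\varepsilon_j+3\bar d_j.\tag{20}$$

*Line 3 has small displacement.* Let $N=2^j$, and let $u_0=q_{j+1},u_1,\dots,u_N$ be the iterates of line 3. We have $(p_j-p_{j+1})/N\in(F_{\theta^*}+\partial g)(p_{j+1})$. So $(F_{\vartheta_j}+\partial g)(p_{j+1})$ contains a vector of norm at most $d_j/N+\varepsilon_j$.

Applying Lemma A.2(3) at each of the $N$ steps gives $\|u_N-p_{j+1}\|\le\delta_{j+1}+2d_j+2N\varepsilon_j$. With (20), we obtain

$$\|u_N-u_0\|\le2\delta_{j+1}+2d_j+2N\varepsilon_j\le10\bar d_j+26N\varepsilon_j.\tag{21}$$

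*Small displacement gives a small gap.* Sum Lemma A.2(1) over the $N$ steps, and replace $F_{\vartheta_j}$ by $F_{\theta^*}$. For every $\zeta\in Z$,

$$
\begin{aligned}
\sum_{t<N}\big[\langle F_{\theta^*}(u_t'),u_t'-\zeta\rangle+g(u_t')-g(\zeta)\big]
&\le\tfrac12\|u_0-\zeta\|^2-\tfrac12\|u_N-\zeta\|^2+ND\varepsilon_j\\
&\le D\|u_N-u_0\|+ND\varepsilon_j.
\end{aligned}
$$

By convexity–concavity and Jensen's inequality, the supremum of the left side over $\zeta$ is at least $N\mathcal G(\hat z_j)$. Thus (21) yields

$$2^j\mathcal G(\hat z_j)\le D\big(10\bar d_j+27\cdot2^j\varepsilon_j\big).$$

By (18), (19) and the triangle inequality in $\ell_2$,

$$\sum_j4^j\mathcal G(\hat z_j)^2\le D^2\big(10D+54M_\theta\sqrt{\mathcal E}\big)^2.$$

The point $\hat z_j$ is used in $2^{j+1}$ rounds, each with $k+1\le2^{j+2}$. This proves (16) for $M_z=1$, and rescaling gives the general case. The regret bound follows from the Cauchy–Schwarz inequality and $\sum_{k=2}^{K-1}1/(k+1)\le\ln K$. ∎

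## References

[1] M. M. Ahmadi and E. Yazdandoost Hamedani. Simultaneous learning and optimization via misspecified saddle point problems. arXiv:2510.05241, 2025.

[2] E. Yazdandoost Hamedani and N. S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. *SIAM J. Optim.* 31, 2021.

[3] H. Ahmadi and U. V. Shanbhag. On the resolution of misspecified convex optimization and monotone variational inequality problems. *Comput. Optim. Appl.* 77, 2020.

[4] N. Ho-Nguyen and F. Kılınç-Karzan. Exploiting problem structure in optimization under uncertainty via online convex optimization. *Math. Program.* 177, 2019.

[5] N. K. Dey, M. M. Ahmadi, E. Yazdandoost Hamedani, and A. Jalilzadeh. On the analysis of misspecified variational inequalities with nonlinear constraints. arXiv:2602.00448, 2026.

[6] A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

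[7] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[8] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39, 2017.

[9] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40, 2011.

[10] G. M. Chari, U. Jang, E. K. Ryu, and B. Açıkmeşe. Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions. Preprint, 2026. (Cited from memory; no proof here depends on it.)

[11] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

[12] A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17, 1996.

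[13] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.

[14] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[15] H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* 26, 2016.

[16] R. I. Boţ, E. R. Csetnek, and D.-K. Nguyen. Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. *Found. Comput. Math.* 25, 2025.

[17] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

[18] D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.* 179, 2020.

[19] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.

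[20] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.
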